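# Divergence Surrogates in Sensor Selection for Hypothesis Testing: Limits and an Asymptotically Optimal Metric

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Sensors for a Neyman-Pearson detector are usually chosen by maximizing a divergence in place of the detection probability. We determine the worst-case cost of this substitution for Gaussian measurements under a cardinality budget. We first fix the false-alarm rate α and consider the Kullback-Leibler surrogate of Ye and Sundaram. When the best selection has miss probability β → 0, an exact maximizer of this surrogate can have miss probability of order (log log(1/β))^(−1/2), and we find the sharp constant. We then allow any Ali-Silvey distance (f-divergence), which may depend on α but not on the instance. As α → 0, the largest fraction of the optimal miss exponent that such a surrogate can guarantee is (1+o(1)) α² log²(1/α). The impossibility holds with at most three sensors and identity covariance under the null hypothesis. An explicit distance, when maximized exactly, attains the bound for any number of sensors and any budget.**

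## I. INTRODUCTION

The miss probability of a detector rarely has a closed form. Sensor selection methods therefore maximize a distance between the two hypotheses, and their guarantees refer to that distance. In this paper, we ask what such guarantees can imply for the miss probability itself. The closest earlier work is the following.

In [1], Ye and Sundaram show that minimizing the miss probability is NP-hard. For Gaussian measurements with a diagonal null covariance, they prove that the greedy algorithm attains a fraction $1-e^{-\gamma^*}$ of the largest Kullback-Leibler (KL) distance, where $\gamma^*$ bounds a submodularity ratio. Here, we quantify how far this approach can be improved, either by a better algorithm or by a better distance.

The authors of [2] propose the KL and Chernoff distances, and report simulations in which both give nearly optimal error probabilities. In [3], the Bhattacharyya and J-divergences are also used, and it is noted that maximizing a divergence need not minimize the error. In contrast, we give worst-case bounds on the resulting loss. By the Chernoff-Stein lemma [4], the direction of the KL distance used in [1]–[3] governs false alarms, while the reverse direction governs misses. Our impossibility result covers both directions.

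The use of Ali-Silvey distances [5] as design criteria is classical [6], [7]. Its usual justification comes from Blackwell's comparison of experiments [8]: the design with the larger distance is better for *some* prior. In [9], the divergences that order quantizers in the same way as the Bayes error are characterized. In [10], the achievable error pairs are bounded in terms of a given divergence. To our knowledge, the best approximation ratio over this class at a prescribed false-alarm rate has not been determined before.

We make three contributions, all for Gaussian measurements. First, we find the sharp asymptotic worst-case miss probability of a constant-factor solution to the KL problem (Theorem 1). Second, we construct a finite list of instances such that every Ali-Silvey distance performs poorly on one of them (Theorem 2). Third, we give a distance that matches this bound as $\alpha\to0$, including the leading constant (Theorem 3).

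### A. Notation and terminology

Logarithms are natural. The variables $Z,Z_1,Z_2$ are independent standard normals, with density $\phi$. We often use $\mathbb P(Z^2/2>x)\le e^{-x}$. For $\alpha\in(0,1)$, define $\ell$, $q$ and $z$ by
$$\ell=\log(1/\alpha),\qquad \mathbb P(Z^2\le q)=\alpha,\qquad \mathbb P(|Z|>z)=\alpha .$$
Note that $q\sim\pi\alpha^2/2$ as $\alpha\to0$. Probability and expectation under hypothesis $H_i$ are denoted by $\mathbb P_i$ and $\mathbb E_i$. Tests may be randomized.

## II. PROBLEM FORMULATION

An *instance* consists of a budget $\Omega\in\mathbb Z_{\ge1}$ and $n$ sensors whose measurements have law $\mathcal N(\theta_i,\Sigma_i)$ under $H_i$, where $\Sigma_0,\Sigma_1$ are positive definite. A selection $\mu\subseteq\{1,\dots,n\}$ is *feasible* if $|\mu|\le\Omega$. Let $P_m(\mu)$ be the smallest miss probability of a test that uses these sensors and has false-alarm probability at most $\alpha$. The *miss exponent* is $M(\mu)=-\log P_m(\mu)$. A test that ignores the data shows that $M(\mu)\ge\alpha$.

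*Problem 1:* Find a feasible $\mu^*$ that minimizes $P_m$. Denote $P_m^*=P_m(\mu^*)$ and $M^*=M(\mu^*)$. □

Let $p_0,p_1$ be the densities of the selected measurements, and let $L=\log(p_0/p_1)$. A convex function $f:(0,\infty)\to\mathbb R$ defines the Ali-Silvey distance $D_f(\mu)=\mathbb E_0[f(e^{-L})]$, which may be infinite. Two examples are
$$K=\mathbb E_1[-L]\qquad\text{and}\qquad D=\mathbb E_0[L].$$
The first is the metric $f_{KL}$ of [1]. We call the second the reverse KL distance.

*Problem 2:* Find a feasible $\mu$ that maximizes $D_f$. □

*Definition 1:* The *surrogate ratio* $\rho_f(\alpha)$ is the infimum of $M(\mu)/M^*$ over all instances and all solutions $\mu$ of Problem 2. Let $\rho^*(\alpha)=\sup_f\rho_f(\alpha)$. □

Thus $f$ may be tuned to $\alpha$, but not to the instance.

Fix a selection. After an invertible affine map, its measurements $X_i$ are independent, with law $\mathcal N(0,1)$ under $H_0$ and $\mathcal N(m_i,s_i)$ under $H_1$. Let $A=\max\{1,\max_i 1/s_i\}$. Then
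$$2K=\sum_i\big(s_i-1-\log s_i+m_i^2\big)=\sum_i\Big(\int_1^{1/s_i}\frac{x-1}{x^2}\,dx+m_i^2\Big),\tag{1}$$
$$2D=\sum_i\Big(\int_1^{1/s_i}\frac{x-1}{x}\,dx+\frac{m_i^2}{s_i}\Big).\tag{2}$$

We also use the Bayes risk $R(t)=\mathbb E_0\min\{1,e^{t-L}\}$. This is the minimum, over all tests, of the false-alarm probability plus $e^t$ times the miss probability. It is attained by the *threshold test*, which decides $H_1$ when $L\le t$.

*Lemma 1:* Every selection has the following properties.

(a) $\mathbb P_0(L\le t)\le R(t)\le\alpha+e^{t-M}$. If $\mathbb P_0(L\le t)\le\alpha$, then $M\ge t$.

(b) $R(t)\ge1-(D+1)/t$ for $t>0$. Hence $M\le C_\alpha(D+1)$ for a constant $C_\alpha$, and $M\le2D+3$ if $\alpha\le1/8$.

(c) $R(t)\le\exp\big((2t-D)/(4A)\big)$. Hence $D\le2M+4A\ell$. □

The proof is in the Appendix. Part (a) implies that, for fixed $\alpha$, a constant $c\ge0$, and a family of selections indexed by $a\to\infty$,
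$$L/a\Rightarrow c\ \text{ gives }\ M/a\to c,\qquad L/a\Rightarrow c+Z^2\ \text{ gives }\ M/a\to c+q,\tag{3}$$
where $\Rightarrow$ denotes convergence in distribution under $H_0$.

Our examples are built from scalar measurements with $X\sim\mathcal N(0,1)$ under $H_0$. If $X\sim\mathcal N(0,v)$ or $X\sim\mathcal N(\sqrt{2d},1)$ under $H_1$, then, respectively,
$$L=\tfrac12\log v+\tfrac12(1/v-1)X^2\qquad\text{or}\qquad L=d-\sqrt{2d}\,X.\tag{4}$$

## III. MISS PROBABILITY UNDER THE KL SURROGATE

In this section, $\alpha$ is fixed. We begin with a bound that does not depend on the number of sensors.

*Lemma 2:* As $K\to\infty$, we have $P_m\le(1+o(1))\,z/\sqrt{\pi K}$, uniformly over all instances and selections. □

*Proof:* Let $B=\int\sqrt{p_0p_1}$. Since $R(t)\le e^{t/2}B$, the threshold test with $e^{t/2}=\alpha/B$ shows that $P_m\le B^2/\alpha$. We may assume that $P_m\ge z/\sqrt{\pi K}$. Then $B^{-4}\le CK$, where $C=\pi/(\alpha z)^2$.

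Write $K=\sum_iK_i$ as in (1), with $K_1$ the largest term. Gaussian integration gives
$$B^{-4}=\prod_i\frac{(1+s_i)^2}{4s_i}\,e^{m_i^2/(1+s_i)}.$$
The $i$th factor is at least $1+(s_i-1)^2/(4s_i)+m_i^2/4\ge1+K_i/2$. Hence
$$CK\ge\tfrac14\sum_{i<j}K_iK_j\ge\tfrac18K(K-K_1),$$
so $K_1\ge K-8C$. The first factor is at most $CK$, so $|\log s_1|\le\log(4CK)$. It follows that $s_1+m_1^2=(2+o(1))K$.

The test that decides $H_1$ when $|X_1|>z$ has false-alarm probability $\alpha$. With $d=\max\{|m_1|-z,0\}$, its miss probability is at most
$$\frac{2z}{\sqrt{2\pi s_1e^{d^2/s_1}}}\le\frac{2z}{\sqrt{2\pi(s_1+d^2)}}.$$
The result follows from $\sqrt{s_1+d^2}\ge\sqrt{s_1+m_1^2}-z$. ■

*Theorem 1:* Fix $\alpha\in(0,1)$ and $\zeta\in(0,1]$. Consider all instances with $P_m^*\le\beta$, and all feasible $\mu$ whose KL distance is at least $\zeta$ times the feasible maximum. As $\beta\to0$, the supremum of $P_m(\mu)$ equals
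$$(1+o(1))\,z\sqrt{\frac{2}{\pi\zeta\log\log(1/\beta)}}.\tag{5}$$
The same holds for instances with two independent zero-mean sensors and $\Omega=1$. □

*Proof:* Comparing (1) and (2) gives $D\le AK$, and (1) gives $A\le e^{2K+1}$. Applying Lemma 1(b) to $\mu^*$, we obtain
$$K(\mu^*)\ge(\tfrac12-o(1))\log\log(1/\beta).$$
Since $K(\mu)\ge\zeta K(\mu^*)$, Lemma 2 gives the upper bound.

For the lower bound, let $\Sigma_0=I_2$, $\Sigma_1=\mathrm{diag}(s,1/(2a))$ and $a=(2/q)\log(1/\beta)$. By (3) and (4), $P_m(\{2\})\le\beta$ for small $\beta$. Also, $K(\{2\})\sim\frac12\log\log(1/\beta)$. Choose $s>1$ such that $K(\{1\})=\zeta K(\{2\})+1$. Then $\mu=\{1\}$ meets the condition of the theorem, and $s\sim\zeta\log\log(1/\beta)$. Its miss probability is $\mathbb P(|Z|\le z/\sqrt s)$, which equals (5). ■

*Remark 1:* This example satisfies the diagonal assumption of [1]. For $\zeta=1$, the greedy algorithm picks sensor 1 and solves the KL problem exactly. Raising an approximation factor from $\zeta$ to 1 thus multiplies the worst-case bound (5) only by $\sqrt\zeta$.

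The Chernoff, Bhattacharyya and J-divergences assign equal values to the variances $v$ and $1/v$. With $s=4a$, they too prefer sensor 1, whose exponent is $O(\log a)$, while $M^*\sim qa$. None of these four metrics guarantees a positive fraction of $M^*$. □

## IV. A LIMIT FOR ALL ALI-SILVEY SURROGATES

We now allow an arbitrary convex $f$. Define
$$\bar\rho(\alpha)=\inf_{c>0}\ (c+q)\Big(\mathbb E\big[(c+Z^2)^{-1/2}\big]\Big)^2.\tag{6}$$

We will construct instances that each contain a good selection, the *target*, and a poor one, the *decoy*. Although every decoy is much worse than its own target, a weighted mixture of the decoys dominates the same mixture of the targets.

Fix $\alpha$ and $\rho$ with $\bar\rho(\alpha)<\rho<1$. Choose $c,\kappa>0$ such that, with $W=c+Z^2$,
$$(c+q)/\kappa<\rho,\qquad \mathbb E[W^{-1/2}]<\kappa^{-1/2}.$$
In particular, $\kappa>c$. By continuity, there is $r>1/2$ with $\delta\triangleq\kappa^{-r}-\mathbb E[W^{-r}]>0$. Let $\eta=\rho q/2$. We use two types of instances with a scale parameter $a$. In both, the measurements have law $\mathcal N(0,I)$ under $H_0$.

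*Type I* ($n=3$, $\Omega=2$): Under $H_1$, the variables $(X_1+X_2)/\sqrt2$, $(X_1-X_2)/\sqrt2$ and $X_3$ are independent, with laws
$$\mathcal N(0,e^{2ca}),\qquad \mathcal N(0,1/(2a)),\qquad \mathcal N\big(\sqrt{2(\kappa-c)a},\,1\big).$$
The decoy is $\{1,2\}$ and the target is $\{1,3\}$. The variance of $X_1$ under $H_1$ is $(e^{2ca}+1/(2a))/2$. By (4), $L/a\Rightarrow W$ for the decoy and $L/a\Rightarrow\kappa$ for the target.

*Type II* ($n=2$, $\Omega=1$): Under $H_1$, the mean is zero and $\Sigma_1=\mathrm{diag}(e^{2\eta a},1/(2a))$. The decoy is $\{1\}$, with $L/a\Rightarrow\eta$. The target is $\{2\}$, with $L/a\Rightarrow Z^2$.

By (3), both types satisfy, for large $a$,
$$M(\text{decoy})<\rho\,M(\text{target}),\qquad M(\text{target})\to\infty.\tag{7}$$

Next, choose $b\ge1$ so large that
$$\eta b>c,\qquad \delta(\eta b)^r\ge w+2,\qquad\text{where } w\triangleq2/\mathbb P(bZ^2<c).\tag{8}$$
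This is possible because $w=O(\sqrt b)$ and $r>1/2$. Let $u_j=j^{1/r}$ for $1\le j\le J$, and let $U=u_J$. Take $J$ so large that $U>2b$, $\kappa U\ge\eta b$, and more than $w$ of the $u_j$ exceed $b$.

For a parameter $N$, our list consists of the Type I instances with $a=Nu_j$, each of weight 1, and the Type II instance with $a=Nb$, of weight $w$. Let $F_0(y)$ and $F_1(y)$ be the weighted sums of $\mathbb P_0(L>y)$ and $\mathbb P_1(-L>y)$, respectively, over the decoys. Define $G_0(y)$ and $G_1(y)$ in the same way for the targets.

*Lemma 3:* For all sufficiently large $N$, the following hold for every $y\ge0$.

(a) $F_0(y)>G_0(y)$.

(b) $F_1(y)>G_1(y)$. □

*Proof of (a):* The weighted laws of $L/N$ for the decoys and for the targets converge weakly to
$$\nu_F=\sum_j\mathrm{Law}(u_jW)+w\,\mathrm{Law}(\eta b),\qquad \nu_G=\sum_j\mathrm{Law}(\kappa u_j)+w\,\mathrm{Law}(bZ^2).$$
These measures have equal mass. We claim that, for every $x>0$,
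$$\Delta(x)\triangleq\nu_F\big((x,\infty)\big)-\nu_G\big([x,\infty)\big)=\nu_G\big([0,x)\big)-\nu_F\big([0,x]\big)>0.$$

- For $x\le c$, we have $\nu_F([0,x])=0<\nu_G([0,x))$.
- For $c<x\le\kappa U$, at least $(x/\kappa)^r-1$ indices satisfy $\kappa u_j<x$, while $\sum_j\mathbb P(u_jW\le x)\le x^r\mathbb E[W^{-r}]$. The Type I instances therefore contribute at least $\delta x^r-1$. The Type II instance contributes at least 2 if $x<\eta b$, and at least $-w$ otherwise. By (8), $\Delta(x)\ge1$.
- For $x>\kappa U$, we have $\Delta(x)\ge\sum_j\mathbb P(u_jZ^2>x)-w\,\mathbb P(bZ^2>x)>0$, by the choice of $J$.

By one-sided continuity, each $x>0$ lies in an interval $(x',x'')$ with $\nu_F((x'',\infty))>\nu_G([x',\infty))$. The portmanteau theorem gives $F_0(Nx'')>G_0(Nx')$ for large $N$. By monotonicity and compactness, (a) holds for large $N$ whenever $y/N$ lies in a fixed compact subset of $(0,\infty)$. It remains to treat the two ends.

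Suppose that $y\le cN/2$. By (4), every decoy satisfies $L\ge\frac34cN-Z_1^2/2$ under $H_0$, so $\mathbb P_0(L\le y)\le e^{-cN/4}$. The Type II target has
$$\mathbb P_0(L\le0)=\mathbb P\big((2a-1)Z^2\le\log 2a\big)\ge1/N.$$
Hence $F_0(y)-G_0(y)\ge w/N-(J+w)e^{-cN/4}>0$.

Suppose that $y=Nx$ with $x\ge4\kappa U$. Type I targets satisfy $L\le2\kappa UN+Z_2^2/2$, and the Type II target satisfies $L\le NbZ^2$. Thus $G_0(y)\le(J+w)\mathbb P(bZ^2>x)$. The decoy with $j=J$ satisfies $L\ge NUZ_2^2/2$ when $|Z_1|\le1$. Thus $F_0(y)\ge\frac12\mathbb P(UZ^2/2>x)$. Since $U/2>b$, (a) holds for all $x$ above a constant that does not depend on $N$.

*Proof of (b):* Let $Y=2\kappa UN+Z_2^2/2$. In a Type I instance, put $h=(e^{2ca}-1)/2$. Under $H_1$, Eq. (4) gives
$$-L\ge hZ_1^2-Y\ \text{ for the decoy},\qquad -L\le\tfrac h2Z_1^2+Y\ \text{ for the target}.\tag{9}$$
The first bound also holds for the Type II decoy, with $h=(e^{2\eta a}-1)/2$.

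Suppose that $y\le N^2$. Every decoy has
$$\mathbb P_1(-L\le y)\le\mathbb P(hZ_1^2\le2N^2)+\mathbb P(Y>N^2),$$
which is exponentially small in $N$. The Type II target has $\mathbb P_1(-L\le0)\ge\mathbb P(Z^2\ge2\log2a)\ge N^{-2}$. This proves (b) in this range.

Suppose that $y>N^2$. The Type II target contributes nothing to $G_1(y)$, since it has $-L\le\frac12\log2a$. Also, $\mathbb P(Y>y/5)\le e^{-y/6}$. By (9), each Type I instance contributes to $F_1(y)-G_1(y)$ at least
$$\mathbb P(1.2y<hZ^2\le1.6y)-2e^{-y/6}\ \ge\ 0.1\sqrt{y/h}\;e^{-0.8y/h}-2e^{-y/6}.$$
This is positive for large $N$, because $10\le h\le e^{2cUN}$ and $y>N^2$. ■

*Theorem 2:* Let $\alpha\in(0,1)$, $\rho>\bar\rho(\alpha)$ and $\beta>0$. There is a finite list of instances, each with $n\le3$, $\Omega\le2$, $\Sigma_0=I_n$ and $P_m^*\le\beta$, with the following property. For every convex $f$, some instance in the list has a solution $\mu$ of Problem 2 with $M(\mu)\le\rho M^*$. In particular, $\rho^*(\alpha)\le\bar\rho(\alpha)$. □

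*Proof:* The claim is trivial if $\rho\ge1$. Otherwise, use the list above with $N$ large.

Subtracting a supporting line at 1 from $f$ changes $D_f$ by a constant, so we may assume that $f\ge0$ and $f(1)=0$. By convexity, $g_0(y)=f(e^{-y})$ and $g_1(y)=e^{-y}f(e^y)$ are continuous and nondecreasing on $[0,\infty)$, and both vanish at 0. Splitting according to the sign of $L$ gives
$$D_f=\int_0^\infty\mathbb P_0(L>y)\,dg_0(y)+\int_0^\infty\mathbb P_1(-L>y)\,dg_1(y).$$

By Lemma 3, the weighted sum of $D_f$ over the decoys is at least the weighted sum over the targets. The list is finite, so $D_f(\text{decoy})\ge D_f(\text{target})$ in some instance, even if infinite values occur.

That decoy solves Problem 2. Indeed, adding a sensor cannot decrease $D_f$, by Jensen's inequality, and in Type I the selections $\{1,3\}$ and $\{2,3\}$ have the same value. The result follows from (7). ■

*Remark 2:* If $f$ is not affine and $D_f$ is finite on the list, the same proof shows that some decoy is strictly preferred to its target. For $\alpha=0.01$, taking $c=3.2\times10^{-5}$ in (6) gives $\bar\rho(\alpha)<0.0043$. At this false-alarm rate, no Ali-Silvey distance guarantees even half a percent of the optimal miss exponent. □

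## V. A SURROGATE THAT ATTAINS THE LIMIT

In this section, $\alpha$ is sufficiently small. All $o(1)$ terms refer to $\alpha\to0$ and are uniform over instances and selections. Set $\epsilon=\ell^{-2}$ and, from now on, $r=\frac12-\epsilon$. Define
$$f_\alpha(x)=-\int_\alpha^\infty\min\{1,e^tx\}\,r\,t^{-r-1}dt.\tag{10}$$
This function is convex, and $D_{f_\alpha}=-Q$, where
$$Q=\int_\alpha^\infty R(t)\,r\,t^{-r-1}dt .$$
Writing a divergence as a mixture of Bayes risks is standard [11]. The weight in (10) makes $Q$ a smoothed negative moment of $L$, as suggested by (6).

The main tool is a way to trade miss exponent for false-alarm probability. Its square-root scaling is motivated by the small-ball and dilation inequalities of [12], [13], although the proof uses neither.

*Lemma 4:* Suppose that $A\ge2$, $t>0$ and $R(t)\le1/2$. For each $\lambda\in(0,1]$, there is a test with miss probability at most $e^{-\lambda^2t}$ and false-alarm probability at most
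$$\lambda R(t)\exp\Big(\frac{t+1}{A}+\frac{6D}{A^2}\Big).\qquad\square$$

*Proof:* Order the coordinates so that $s_1=\sigma\triangleq1/A$. Write $m=m_1$, and let $X'$ collect the other coordinates. As a function of $X_1$, $L$ is a convex quadratic with its minimum at $x_0=m/(1-\sigma)$. Up to a null set, the threshold test therefore decides $H_1$ when $|X_1-x_0|\le v$, for some $v=v(X')\ge0$. Its false-alarm probability is at most $R(t)$, and its miss probability is at most $e^{-t}/2$.

Let $\psi(x)=\mathbb P(\sqrt\sigma|Z|>x)$, and define $v_0$ by $\psi(v_0)=e^{-t}/2$. Then $v_0^2/2\le(t+1)/A$. Put $\bar v=\min\{v,v_0\}$. The new test decides $H_1$ when $|X_1-m|\le\lambda\bar v$.

Among intervals of a given length, the one centered at $m$ has the largest probability under $H_1$. Hence $\mathbb E_1\psi(v)\le e^{-t}/2$, and so $\mathbb E_1\psi(\bar v)\le e^{-t}$. Craig's polar-coordinate formula
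$$\mathbb P(|Z|>x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\vartheta)}d\vartheta$$
and Jensen's inequality give $\psi(\lambda x)\le\psi(x)^{\lambda^2}$. By Jensen's inequality again, the new miss probability satisfies $\mathbb E_1\psi(\lambda\bar v)\le e^{-\lambda^2t}$.

Since $|m|\le|x_0|$, the new false-alarm probability given $X'$ is
$$\begin{aligned}2\phi(m)\int_0^{\lambda\bar v}\cosh(mu)e^{-u^2/2}du&\le2\lambda\phi(m)\int_0^{\bar v}\cosh(x_0u)\,du\\&\le\lambda e^{(x_0^2-m^2+v_0^2)/2}\cdot2\phi(x_0)\int_0^{v}\cosh(x_0u)e^{-u^2/2}du .\end{aligned}$$
The last factor is the false-alarm probability of the threshold test given $X'$. Finally, $\sigma\le1/2$ and (2) give $(x_0^2-m^2)/2\le3\sigma m^2\le6D/A^2$. Averaging over $X'$ completes the proof. ■

*Lemma 5:* Every selection has the following properties.

(a) $Q\ge(1-o(1))\,\alpha\ell\,M^{-r}$.

(b) If $M\ge1/(\alpha\ell^2)$, then $Q\le(1+o(1))M^{-r}$. □

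*Proof of (a):* By Lemma 1(b), $R(t)\ge1/2$ for $t\ge2D+2$. Hence $Q\ge\frac12(2D+2)^{-r}$, which proves (a) if $2D+2\le M/(2\alpha\ell)^2$.

Otherwise, since $M\ge\alpha$, we have $D\ge M/(9\alpha^2\ell^2)\ge4M$. Lemma 1(c) then gives $D\le8A\ell$, so
$$A\ge\frac{M}{72\alpha^2\ell^3}\ge\frac1{72\alpha\ell^3}.$$
Let $T=M/(\alpha^2\ell^4)$ and $M<t\le T$. In this range, $(t+1)/A+6D/A^2=o(1)$.

If $R(t)\le1/2$, apply Lemma 4 with any $\lambda\in(\sqrt{M/t},1]$. The resulting test has miss probability below $e^{-M}$, so its false-alarm probability exceeds $\alpha$. Therefore
$$R(t)\ge(1-o(1))\,\alpha\sqrt{t/M}.$$
This also holds if $R(t)>1/2$, because $\alpha\sqrt{t/M}\le\ell^{-2}$. Integrating over $(M,T]$ and using $t^\epsilon\ge M^\epsilon$, we obtain
$$Q\ge(1-o(1))\,\alpha\,r\,M^{-r}\log(T/M)=(1-o(1))\,\alpha\ell\,M^{-r}.$$

*Proof of (b):* Let $\Gamma=\log(M/\alpha)\ge\ell$. We first show that, for an absolute constant $C$ and all $0\le t\le M-\ell$,
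$$R(t)\le C\alpha\sqrt{\ell\tau/M},\qquad\text{where }\tau=t+\Gamma.\tag{11}$$

Lemma 1 gives $D\ge M/3$, and $R(t)\le2\alpha$ throughout this range. So (11) holds when $\tau\ge T_0\triangleq M/(48\ell)$. Assume that $\tau<T_0$, and put $x=D/A$. Whenever $\tau\le T\le A$ and $R(T)\le1/2$, Lemma 4 at threshold $T$ with $\lambda^2=\tau/T$ yields
$$R(t)\le\sqrt{\tau/T}\;R(T)\,e^{2+6x/A}+\alpha/M.\tag{12}$$
The last term is at most $\alpha\sqrt{\ell\tau/M}$.

First, suppose that $x<16\ell$. Then $A>T_0$ and $6x/A\le1$. Taking $T=T_0$ in (12) and using $R(T_0)\le2\alpha$ proves (11).

Next, suppose that $x\ge16\ell$. Then
$$e^{-x/8}\le\alpha/\sqrt x\le\alpha\sqrt{3A/M}.$$
If $\tau\ge A$, Lemma 1(c) and $2t\le D/2$ give $R(t)\le e^{-x/8}\le\alpha\sqrt{3\tau/M}$. If $\tau<A$, take $T=A$ in (12). Here $R(A)\le e^{1/2-x/4}$ and $A\ge\ell$, so the first term of (12) is at most $\sqrt{\tau/A}\,e^{-x/8}\le\alpha\sqrt{3\tau/M}$. This completes the proof of (11).

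We now integrate (11), using $\sqrt\tau\le\sqrt t+\sqrt\Gamma$, and use $R\le1$ beyond $M-\ell$. This gives
$$Q\le(M-\ell)^{-r}+C\alpha\sqrt{\ell/M}\,\Big(M^\epsilon/\epsilon+\sqrt{\Gamma/\alpha}\Big).$$
Since $\Gamma M^{-2\epsilon}\le\ell+\ell^2$, it follows that
$$M^rQ\le(1-\ell/M)^{-r}+C\alpha\ell^{5/2}+C\sqrt{\alpha\ell(\ell+\ell^2)}=1+o(1).\qquad\blacksquare$$

Combining this lemma with Theorem 2 gives our main result.

*Theorem 3:* As $\alpha\to0$,
$$\rho^*(\alpha)=(1+o(1))\,\alpha^2\log^2(1/\alpha),$$
and the distance defined by (10) satisfies $\rho_{f_\alpha}(\alpha)=(1-o(1))\rho^*(\alpha)$. □

*Proof:* For the upper bound, split the expectation in (6) at $|Z|=1$ to obtain
$$\mathbb E\big[(c+Z^2)^{-1/2}\big]\le1+\sqrt{2/\pi}\ \mathrm{arsinh}(c^{-1/2}).$$
With $c=\alpha^2/\ell$, the right side is $(1+o(1))\sqrt{2/\pi}\,\ell$, and $c+q\sim\pi\alpha^2/2$. Theorem 2 gives $\rho^*(\alpha)\le(1+o(1))\alpha^2\ell^2$.

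For the lower bound, let $\mu$ minimize $Q$ in any instance. If $M^*<1/(\alpha\ell^2)$, then $M(\mu)\ge\alpha>\alpha^2\ell^2M^*$. Otherwise, Lemma 5 gives
$$(1-o(1))\,\alpha\ell\,M(\mu)^{-r}\le Q(\mu)\le Q(\mu^*)\le(1+o(1))(M^*)^{-r}.$$
Since $1/r=2+O(\ell^{-2})$, we conclude that $M(\mu)/M^*\ge(1-o(1))\alpha^2\ell^2$. ■

The factor $\log^2(1/\alpha)$ is available only by tuning the distance to $\alpha$. We prove the following in the Appendix.

*Proposition 1:* For each fixed convex $f$, $\rho_f(\alpha)=O(\alpha^2)$ as $\alpha\to0$, with a constant that depends on $f$. The reverse KL distance has surrogate ratio $\Theta(\alpha^2)$. □

*Remark 3:* These are worst-case results, and the examples use very different covariances under the two hypotheses. Some such feature is necessary. By Lemma 1, for $\alpha\le1/8$ a maximizer $\mu$ of $D$ has $M(\mu)\ge(M^*-3)/4-2A(\mu)\ell$. Also, Theorem 3 concerns exact solutions of Problem 2. We do not claim an efficient algorithm for maximizing $D_{f_\alpha}$. □

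## VI. CONCLUSIONS

We measured the loss caused by replacing the miss probability with a divergence in Gaussian sensor selection. Even exact maximization of the KL surrogate of [1] gives only a doubly logarithmic worst-case guarantee. Reversing the KL distance recovers a fraction of order $\alpha^2$ of the optimal miss exponent. The best Ali-Silvey distance recovers $(1+o(1))\alpha^2\log^2(1/\alpha)$ as $\alpha\to0$. The exact value of $\rho^*(\alpha)$ at fixed $\alpha$, and the gain from using several distances together, remain open.

## APPENDIX

*Proof of Lemma 1:*

(a) The two inequalities follow from the two descriptions of $R(t)$. The threshold test has false-alarm probability $\mathbb P_0(L\le t)$ and miss probability $\mathbb E_0[e^{-L};L>t]\le e^{-t}$, which gives the last claim.

(b) Since $\mathbb E_0e^{-L}=1$, we have $\mathbb P_0(L<-y)\le e^{-y}$. Thus $\mathbb E_0\max\{L,0\}\le D+1$, and Markov's inequality gives the first claim. The others follow from (a), with $t=2(D+1)/(1-\alpha)$ and $t=2D+2$, respectively.

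(c) Let $u=1/(2A)$ and $k(x)=u(1-u)/(1-u+ux)$. Gaussian integration gives
$$-2\log\mathbb E_0e^{-uL}=\sum_i\Big(\int_1^{1/s_i}k(x)\frac{x-1}{x}\,dx+k(1/s_i)\frac{m_i^2}{s_i}\Big).$$
Since $k\ge u/2$ on $(0,A]$, Eq. (2) gives $\mathbb E_0e^{-uL}\le e^{-uD/2}$. The first claim follows from $\min\{1,e^{t-L}\}\le e^{u(t-L)}$. The second follows from (a) with $t=D/2-2A\ell$. ■

*Proof of Proposition 1:*

The first claim is trivial unless $\rho_f(\alpha_0)>0$ for some $\alpha_0$. In that case, let $q_0$ be the value of $q$ at $\alpha_0$, and consider the Type II instance with $\eta=\rho_f(\alpha_0)q_0/2$. By (3) at level $\alpha_0$, sensor 1 cannot solve Problem 2 for large $a$, so sensor 2 does. Applying (3) at level $\alpha$ gives $\rho_f(\alpha)\le q/\eta=O(\alpha^2)$.

For the second claim, we show that every selection has $M\ge e^{-4}\alpha^2D$ when $\alpha$ is small. If $D\le1/\alpha$, this follows from $M\ge\alpha$. If $D\ge8A\ell$, it follows from Lemma 1(c). Otherwise, $A>1/(8\alpha\ell)$ and $x\triangleq D/A<8\ell$. Let $s_1=1/A$.

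If $x\le5$, decide $H_1$ when $|X_1-m_1|\le\sqrt q$. This test has false-alarm probability at most $\alpha$, and shows that $M\ge qA/2\ge qD/10$.

If $x>5$, then $R(A)\le e^{1/2-x/4}\le1/2$. Lemma 4 with $t=A$ and $\lambda=e^{-2}\alpha\sqrt x$ gives a test with false-alarm probability at most $\lambda e^{2-x/4}\le\alpha$. Hence $M\ge\lambda^2A=e^{-4}\alpha^2D$.

By Lemma 1(b), a maximizer $\mu$ of $D$ therefore satisfies
$$M(\mu)\ge\max\{\alpha,\ e^{-4}\alpha^2(M^*-3)/2\}\ge e^{-4}\alpha^2M^*/4.\qquad\blacksquare$$
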